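\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb{R}}}
\def\cE{{\mathcal{E}}}
\def\cS{{\mathcal{S}}}
\def\cB{{\mathcal{B}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[An envelope theorem and its converse]{An envelope theorem for normal problems of Optimal Control, and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study parameterized problems of Bolza in a Banach space, with finitely many terminal constraints. The vector field and the integrand are locally Lipschitz, and the equality constraints are continuous. For each parameter we ask for one solution which has no abnormal multiplier and along which the data are differentiable. Nothing is assumed on its dependence on the parameter. We prove that, along every absolutely continuous path on which it is continuous, the value function is the Denjoy--Khintchine integral of the envelope formula, for suitable multipliers. In finite dimension, for locally Lipschitz differentiable data and continuously varying normal solutions with unique multipliers, we characterize the value function and the envelope formula: they form an arbitrary pair made of a continuous function and a Baire one field of its Fr\'echet subgradients. In particular, the integrals of Lebesgue and of Perron do not suffice.
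\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the value $V[\pi]$ of the problems of Bolza
\[
(\cB,\pi)
\left\{
\begin{array}{cl}
{\rm Maximize} & J(x,u,\pi):=\int_0^T f^0(t,x(t),u(t),\pi)\,dt + g^0(x(T),\pi) \\
{\rm subject\ to} & x'(t)=f(t,x(t),u(t),\pi),\quad x(0)=\xi_0,\quad u(t)\in U\\
 & g^i(x(T),\pi)\ge 0\quad (1\le i\le m)\\
 & h^j(x(T),\pi)=0\quad (1\le j\le q).
\end{array}\right.
\]
An envelope theorem identifies the derivative of $V$ with the expression
\[
\cE=g^0_\pi+\sum_{i=1}^m\lambda_i g^i_\pi+\sum_{j=1}^q\mu_j h^j_\pi+\int_0^T\big(f^0_\pi+p\cdot f_\pi\big)\,dt,
\]
computed on a solution, its multipliers and its adjoint function.

Blot and Yilmaz \cite{BY} prove such a theorem for data which are differentiable but not continuously differentiable. They use a condition of linear independence, (LI), and they assume that the solution has a directional derivative in $\pi$ for the uniform norm. This last assumption bears on the unknown, and it fails as soon as a jump of the optimal control moves with $\pi$. We determine what is true without it.

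We assume Lipschitz conditions on $f^0$ and $f$, and the continuity of the $h^j$. For each $\pi$ we choose one solution along which the data are differentiable and which is normal, that is, without abnormal multiplier. Normality is weaker than (LI). Our results are the following.
\begin{itemize}
\item Along each absolutely continuous path on which it is continuous, $V$ is the Denjoy--Khintchine integral of $\cE$, for suitable multipliers. In a separable state space the same holds for the payoff of a branch of local solutions (Theorem \ref{thint}).
\item With unique multipliers and a separable parameter space, $DV=\cE$ on a residual set, with no compactness and no continuity of $V$ (Theorem \ref{thgen}). With unique multipliers and $V$ upper semicontinuous, $V$ is $C^1$ if and only if $\cE$ is continuous (Corollary \ref{correg}).
\item In finite dimension, for locally Lipschitz differentiable data and solutions which depend continuously on $\pi$, we describe exactly the functions $V$ which occur and, for unique multipliers, the pairs $(V,\cE)$ (Theorems \ref{threal} and \ref{thchar}). Even under (LI), with a unique solution, $V$ can be non-differentiable on a set of positive measure and $\cE$ can fail to be Perron integrable (Corollary \ref{corex}).
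\end{itemize}
Not all our assumptions are weaker than those of \cite{BY}. We need $f$ to be Lipschitz in $\pi$, the $h^j$ to be jointly continuous, and differentiability in $\pi$ at each parameter considered.

The model for Theorem \ref{thint} is the integral formula of Milgrom and Segal \cite{MS}. It concerns a fixed feasible set, or a saddle point, and it needs an integrable bound on the derivative in the parameter. In Optimal Control, Seierstad \cite{Se} treats continuously differentiable data. Clarke and Loewen \cite{CL} obtain a Lipschitz value function in finite dimension, under compactness, when all solutions are normal in the sense of generalized gradients. Bolte, Pauwels and Traor\'e \cite{BPT} obtain a chain rule for every multiplier in qualified definable programs of finite dimension. In our setting $V$ need not even have bounded variation. On the converse side, Spingarn \cite{Sp} characterizes the maxima of compact $C^1$ families, and Oyama and Takenawa \cite{OT} show that a unique maximizer does not ensure differentiability at a point. To our knowledge, the integral formula and the characterization given here are new.

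The paper is arranged as follows. In Section 2 we state, and then prove, a Pontryagin principle with a parameter. In Section 3, a first subsection states the envelope theorems and their converse, the next ones contain the proofs, and the last one discusses the assumptions.

\section{Pontryagin principle with a parameter}
\subsection{Setting and statements}
$X$ and $Z$ are real Banach spaces, $\Omega\subset X$ and $P\subset Z$ are open, $\xi_0\in\Omega$, $U$ is a metric space, and $m,q\ge0$. The mapping $F:=(f^0,f):[0,T]\times\Omega\times U\times P\to\R\times X$ is continuous. We write $G:=(g^0,\dots,g^m,h^1,\dots,h^q):\Omega\times P\to\R^{1+m+q}$.

The controls are, once and for all, either the normalized piecewise continuous functions of \cite{BY}, or the Borel functions with relatively compact range. A \emph{process} of $(\cB,\pi)$ is a pair $(x,u)$ which solves the state equation in integral form. It is \emph{admissible} when it satisfies the terminal constraints. A \emph{solution} maximizes $J$ over all admissible processes. A \emph{local solution} $(x,u)$ does so over those whose state lies in a neighborhood of $x$ in $C^0([0,T],X)$.

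An admissible process $(x,u)$ of $(\cB,\pi)$ is \emph{regular} when the following conditions hold.
\vskip1mm\noindent
{\bf Conditions on the integrand and the vector field.}
\begin{itemize}
\item[{\bf (A1)}] For each compact $M\subset U$ there are $\rho>0$ and $\kappa\in L^1(0,T)$ such that, for all $t$ and all $\zeta\in M$, $F(t,\cdot,\zeta,\cdot)$ is $\kappa(t)$-Lipschitz on $B(x(t),\rho)\times B(\pi,\rho)\subset\Omega\times P$.
\item[{\bf (A2)}] For almost every $t$, $F(t,\cdot,u(t),\cdot)$ is G\^ateaux differentiable at $(x(t),\pi)$.
\end{itemize}
{\bf Condition on the terminal functions.}
\begin{itemize}
\item[{\bf (A3)}] $G$ is Hadamard differentiable at $(x(T),\pi)$, and the $h^j$ are continuous near this point.
\end{itemize}
We set $F[t]:=F(t,x(t),u(t),\pi)$. The partial differentials given by (A2) and (A3) are written $F_\xi[t]$, $F_\pi[t]$, $G_\xi$, $G_\pi$. The first two have norm at most $\kappa(t)$. Applied to a fixed vector they are strongly measurable in $t$, as limits of difference quotients.

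Let $\ell=(\lambda_0,\dots,\lambda_m,\mu_1,\dots,\mu_q)\in\R^{1+m+q}$. By Picard iteration there is a unique $p_\ell\in C^0([0,T],X^*)$ such that, for all $t$ and all $v\in X$,
\begin{equation}\label{AE}
p_\ell(t)\cdot v=\ell\cdot G_\xi v+\int_t^T(\lambda_0,p_\ell(s))\cdot F_\xi[s]v\,ds .
\end{equation}
This is the adjoint equation together with the transversality condition. We define $\cE(\ell)\in Z^*$ by
\[
\cE(\ell)\cdot\delta:=\ell\cdot G_\pi\delta+\int_0^T(\lambda_0,p_\ell(t))\cdot F_\pi[t]\delta\,dt .
\]
Both $p_\ell$ and $\cE(\ell)$ are linear in $\ell$. We call $\ell$ a \emph{multiplier} when it satisfies
\begin{itemize}
\item[(Si)] $\lambda_i\ge0$ for $0\le i\le m$;
\item[(S$\ell$)] $\lambda_ig^i(x(T),\pi)=0$ for $1\le i\le m$;
\item[(MP)] $(\lambda_0,p_\ell(t))\cdot\big(F(t,x(t),\zeta,\pi)-F[t]\big)\le0$ for almost every $t$ and all $\zeta\in U$.
\end{itemize}
A multiplier is \emph{normalized} when $\lambda_0=1$. A process is \emph{normal} when it is regular and $0$ is its only multiplier with $\lambda_0=0$. Condition (LI) implies normality. It also implies uniqueness of the normalized multiplier when $f^0$ is differentiable in the control at time $T$; see the proof of \cite[Corollary 2.3]{BY}.

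The next statement is classical in substance. It joins the sensitivity estimates of Gauvin and Tolle \cite{GT} and Gollan \cite{Go} with the fixed point method of Halkin \cite{Ha}. We prove it because we need it under (A1)--(A3).

\begin{theorem}\label{thcomp}
Let $(x,u)$ be a regular process of $(\cB,\pi)$, let $\delta\in Z$ and $c\in\R$. Assume that $\cE(\ell)\cdot\delta>c\lambda_0$ for every nonzero multiplier $\ell$. Let $O$ be a neighborhood of $x$. Then there is $\tau>0$ such that, for $0<\eps<\tau$ and $\|\delta'-\delta\|<\tau$, the problem $(\cB,\pi+\eps\delta')$ has an admissible process $(\tilde x,\tilde u)$ with $\tilde x\in O$ and
\[
J(\tilde x,\tilde u,\pi+\eps\delta')\ge J(x,u,\pi)+c\eps .
\]
\end{theorem}

\begin{corollary}\label{corpmp}
A regular local solution has a nonzero multiplier. If it is normal, its normalized multipliers form a non-empty compact convex set.
\end{corollary}

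\subsection{Proofs of the results}
Let $\mathcal T\subset\,]0,T[$ be the set of Lebesgue points of $F[\cdot]$. For $t\in\mathcal T$, $\zeta\in U$ and $\delta\in Z$, we define the vectors $K(t,\zeta)$ and $B\delta$ of $\R^{1+m+q}$ by
\[
\ell\cdot K(t,\zeta)=(\lambda_0,p_\ell(t))\cdot\big(F(t,x(t),\zeta,\pi)-F[t]\big),\qquad \ell\cdot B\delta=\cE(\ell)\cdot\delta .
\]
Since $p_\ell$ is continuous, (MP) means that $\ell\cdot K\le0$ on $\mathcal T\times U$.

Fix $(t_i,\zeta_i)\in\mathcal T\times U$, $1\le i\le r$. For small $a\in\R^r_+$, let $u_a$ equal $\zeta_i$ on a right-open interval of length $a_i$, and $u$ elsewhere. The intervals attached to the same time $t_i$ are placed end to end, starting from $t_i$. Let $x_{a,\pi'}$ be the state for the control $u_a$ and the parameter $\pi'$. Let $\Phi(a,\pi')$ be the vector of the values of $J,g^1,\dots,g^m,h^1,\dots,h^q$ on this process.

\begin{lemma}\label{lemneedle}
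The mapping $(a,\pi')\mapsto x_{a,\pi'}\in C^0([0,T],X)$ is defined and continuous near $(0,\pi)$. If $\eps_k\downarrow0$ and $(a^k,\delta_k)\to(a,\delta)$ in $\R^r_+\times Z$, then
\[
\frac{\Phi(\eps_ka^k,\pi+\eps_k\delta_k)-\Phi(0,\pi)}{\eps_k}\longrightarrow\sum_{i=1}^r a_iK(t_i,\zeta_i)+B\delta .
\]
\end{lemma}

\begin{proof}
We use (A1) with a compact $M$ which contains the $\zeta_i$ and the range of $u$. As long as $x_{a,\pi'}$ stays in the tube of (A1), Gronwall's lemma gives
\begin{equation}\label{lip}
\|x_{a,\pi'}(t)-x(t)\|\le C(|a|+\|\pi'-\pi\|).
\end{equation}
So $x_{a,\pi'}$ exists on $[0,T]$ for $(a,\pi')$ near $(0,\pi)$. On the tube $F$ has an integrable bound, and $u_a$, $u_{a'}$ differ on a set of measure $O(|a-a'|)$. The continuity follows, again by Gronwall's lemma.

Write $x_k,u_k,\pi_k$ for the objects attached to $(\eps_ka^k,\pi+\eps_k\delta_k)$, and set
\[
j_k(t):=\frac1{\eps_k}\int_0^t\big(F(s,x_k,u_k,\pi_k)-F(s,x_k,u,\pi_k)\big)\,ds .
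\]
By \eqref{lip}, replacing $(x_k,\pi_k)$ with $(x,\pi)$ changes $j_k$ by at most a constant times the integral of $\kappa$ over the inserted intervals, and this tends to $0$. Since the $t_i$ are Lebesgue points, the $j_k$ are uniformly bounded and, for $t\notin\{t_1,\dots,t_r\}$,
\[
j_k(t)\to j(t):=\sum_{t_i<t}a_i\big(F(t_i,x(t_i),\zeta_i,\pi)-F[t_i]\big).
\]
Put $\eta_k:=(x_k-x)/\eps_k$ and $\eta_k^0(t):=\eps_k^{-1}\int_0^t(f^0(s,x_k,u_k,\pi_k)-f^0[s])\,ds$. Then
\[
(\eta^0_k,\eta_k)(t)=\int_0^t\frac{F(s,x+\eps_k\eta_k,u,\pi+\eps_k\delta_k)-F[s]}{\eps_k}\,ds+j_k(t).
\]
Let $(\eta^0,\eta)$ solve the linear equation
\[
(\eta^0,\eta)(t)=\int_0^t\big(F_\xi[s]\eta(s)+F_\pi[s]\delta\big)\,ds+j(t).
\]
The functions $d_k:=\|(\eta^0_k,\eta_k)-(\eta^0,\eta)\|$ are uniformly bounded. In the difference quotient above we replace $(\eta_k,\delta_k)$ with $(\eta,\delta)$ by means of (A1), and then we use (A2) and dominated convergence. This gives $d_k(t)\le\int_0^t\kappa d_k+o(1)$ for $t\notin\{t_1,\dots,t_r\}$. By the lemmas of Fatou and Gronwall, $\limsup d_k(t)=0$ for these $t$, in particular for $t=T$.

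By (A3), the scalar product of $\ell$ with the quotient of the statement therefore tends to
\[
\lambda_0\eta^0(T)+p_\ell(T)\cdot\eta(T)+\ell\cdot G_\pi\delta .
\]
The function $\lambda_0\eta^0+p_\ell\cdot\eta$ vanishes at $0$ and is absolutely continuous between the $t_i$. Its jumps add up to $\sum a_i\,\ell\cdot K(t_i,\zeta_i)$. The range of $\eta$ is separable, so \eqref{AE} can be differentiated outside one null set for all $v$ in this range. Hence the derivative of our function is $(\lambda_0,p_\ell(t))\cdot F_\pi[t]\delta$ almost everywhere, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thcomp}]
Let $D\subset\R^{1+m+q}$ be the cone of the vectors whose last $q$ coordinates vanish, and whose coordinates are nonnegative for the index $0$ and for the active inequality constraints. Let $C$ be the convex cone generated by $-D$ and the $K(t,\zeta)$. Its polar cone is the set of multipliers.

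Put $z:=ce_0-B\delta$, where $e_0=(1,0,\dots,0)$. By assumption $\ell\cdot z<0$ for each nonzero multiplier. By the separation theorem, $z$ is interior to $C$, hence to a simplex with vertices in $C$. Barycentric coordinates provide finitely many $(t_i,\zeta_i)$, a number $b>0$, and affine mappings $y\mapsto a(y)\in\R^r_+$ and $y\mapsto d(y)\in D$ on the ball $\{|y|\le b\}$ of $\R^q$, such that
\[
\sum a_i(y)K(t_i,\zeta_i)+B\delta=ce_0+d(y)+(b,\dots,b,y).
\]
By Lemma \ref{lemneedle} and the compactness of the ball, for $\tau$ small we have
\[
\Phi(\eps a(y),\pi+\eps\delta')=\Phi(0,\pi)+\eps\big(ce_0+d(y)+(b,\dots,b,y)+R(y)\big),\qquad|R(y)|\le b,
\]
for all $y$ in the ball. The last $q$ coordinates $R_h$ of $R$ are continuous in $y$. By Brouwer's theorem, some $y$ satisfies $y=-R_h(y)$.

The corresponding process satisfies the equality constraints, the active inequality constraints and the required bound on $J$. For $\tau$ small it also satisfies the inactive constraints, and its state lies in $O$ by \eqref{lip}.
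\end{proof}

\begin{proof}[Proof of Corollary \ref{corpmp}]
If $0$ were the only multiplier, Theorem \ref{thcomp} with $\delta'=\delta=0$ and $c=1$ would contradict local optimality. The multipliers form a closed convex cone. Under normality, $\lambda_0$ has a positive minimum on its intersection with the unit sphere, which gives the second assertion.
\end{proof}

\section{Envelope theorems}
We recall some real analysis from \cite[Chapters VII and VIII]{Sa}. A continuous function $w$ on $[0,1]$ is a \emph{Denjoy--Khintchine primitive} (an ACG function) when $[0,1]$ is covered by countably many sets, on each of which $w$ coincides with an absolutely continuous function. Such a function has an approximate derivative $e$ almost everywhere, and $e$ determines $w$ up to a constant. One writes $w(b)-w(a)=(\mathcal D)\int_a^be$. This integral extends those of Lebesgue and of Perron. A Perron primitive is differentiable almost everywhere.

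An \emph{absolutely continuous path} is a mapping $\gamma:[0,1]\to P$ which is an indefinite Bochner integral. A mapping is \emph{Baire one} when it is a pointwise limit of continuous mappings.

\subsection{Main results}\ \\
{\bf Conditions on the solutions.}
\begin{itemize}
\item[{\bf (SN)}] For each $\pi\in P$, a normal solution $(x[\pi],u[\pi])$ of $(\cB,\pi)$ is given.
\item[{\bf (SN-loc)}] For each $\pi$ in a set $Q\subset P$, a normal local solution $(x[\pi],u[\pi])$ is given. Either all of them are solutions, or $X$ is separable.
\end{itemize}
We denote by $W[\pi]$ the payoff of the given process, and we set
\[
\cS[\pi]:=\{\cE(\ell):\ell\text{ is a normalized multiplier of }(x[\pi],u[\pi])\}.
\]
This subset of $Z^*$ is non-empty, compact and convex. Note that (SN) is the case of (SN-loc) in which $Q=P$ and $W=V$.
\vskip1mm\noindent
{\bf Condition on the multipliers.}
\begin{itemize}
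\item[{\bf (UM)}] Each given process has a single normalized multiplier. We then write $\cS[\pi]=\{\cE[\pi]\}$.
\end{itemize}

\begin{theorem}\label{thint}
Assume (SN-loc). Let $\gamma$ be an absolutely continuous path and $N:=\{s:\gamma(s)\notin Q\}$. Let $w:[0,1]\to\R$ be continuous and equal to $W\circ\gamma$ outside $N$.
\begin{itemize}
\item[(i)] At almost every $s\notin N$, $w$ has an approximate derivative $e(s)$, and $e(s)\in\cS[\gamma(s)]\cdot\gamma'(s)$.
\item[(ii)] If $N$ is countable, $w$ is a Denjoy--Khintchine primitive of $e$.
\item[(iii)] For arbitrary $N$, put $e=0$ on $N$ and assume that $e$ is Lebesgue integrable. Then $w$ is an indefinite integral of $e$ if and only if $w(N)$ is a null set.
\end{itemize}
In particular, under (SN) and (UM), if $V\circ\gamma$ is continuous, then
\begin{equation}\label{formula}
V[\gamma(1)]-V[\gamma(0)]=(\mathcal D)\int_0^1\cE[\gamma(s)]\cdot\gamma'(s)\,ds .
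\end{equation}
\end{theorem}

The next theorem requires no continuity of $V$.

\begin{theorem}\label{thgen}
Under (SN), the following assertions hold.
\begin{itemize}
\item[(i)] For all $\pi\in P$ and $\delta\in Z$,
\[
\liminf_{\eps\downarrow0,\ \delta'\to\delta}\frac{V[\pi+\eps\delta']-V[\pi]}{\eps}\ge\min\cS[\pi]\cdot\delta .
\]
\item[(ii)] $V$ is lower semicontinuous, and it is locally Lipschitz on a dense open subset of $P$.
\item[(iii)] If $Z$ is separable and (UM) holds, then $V$ is Hadamard differentiable, with $DV[\pi]=\cE[\pi]$, at each point of a residual subset of $P$.
\item[(iv)] If $Z=\R^d$, then at almost every $\pi$, $V$ has an approximate differential, which belongs to $\cS[\pi]$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{correg}
Assume (SN), (UM) and the upper semicontinuity of $V$.
\begin{itemize}
\item[(i)] $V$ is $L$-Lipschitz on an open ball of $P$ if and only if $\|\cE[\cdot]\|\le L$ on this ball.
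\item[(ii)] $V$ is strictly Fr\'echet differentiable at $\pi_0$ if and only if $\cE[\cdot]$ is norm continuous at $\pi_0$. Hence $V$ is $C^1$ if and only if $\cE[\cdot]$ is continuous, and then $DV=\cE$.
\item[(iii)] If $Z=\R^d$ and $1\le r\le\infty$, then $V\in W^{1,r}_{\rm loc}(P)$ if and only if $\cE[\cdot]\in L^r_{\rm loc}(P)$.
\end{itemize}
\end{corollary}

For the converse we restrict ourselves to a much better class of problems. A \emph{differentiable family} is a problem satisfying (SN) such that:
\begin{itemize}
\item $\Omega=X=\R^n$, $P=Z=\R^d$, and $U$ is a subset of a Euclidean space;
\item $F$ and $G$ are locally Lipschitz, and everywhere Fr\'echet differentiable in the state and the parameter jointly;
\item $\pi\mapsto(x[\pi],u[\pi])$ is continuous for the uniform norms.
\end{itemize}

\begin{theorem}\label{threal}
Let $V:\R^d\to\R$ be continuous, let $m\ge1$, and let $E_1,\dots,E_m:\R^d\to\R^d$ be Baire one. Assume that, for each $\pi$,
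\begin{equation}\label{lower}
V[\pi+\delta]\ge V[\pi]+\min_iE_i(\pi)\cdot\delta+o(|\delta|)\qquad(\delta\to0).
\end{equation}
Then $V$ is the value function of a differentiable family with state equation $x'=u$ in $\R^{2d+3}$, with $m$ inequality constraints and with a unique solution for each $\pi$, such that
\[
\cS[\pi]={\rm conv}\{E_1(\pi),\dots,E_m(\pi)\}.
\]
When $m=1$, (LI) and (UM) hold. When $V$ is locally Lipschitz, the solution can be made locally H\"older in $\pi$, with any prescribed exponent $\alpha<1$.
\end{theorem}

\begin{theorem}\label{thchar}
Let $V:\R^d\to\R$ and $E:\R^d\to\R^d$.
\begin{itemize}
\item[(i)] There is a differentiable family satisfying (UM), with value function $V$ and with $\cE=E$, if and only if $V$ is continuous, $E$ is Baire one and, for each $\pi$,
\[
V[\pi+\delta]\ge V[\pi]+E(\pi)\cdot\delta+o(|\delta|).
\]
\item[(ii)] There is a differentiable family with value function $V$ if and only if $V$ is continuous and, for each $\pi$,
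\[
\liminf_{\delta\to0}\frac{V[\pi+\delta]-V[\pi]}{|\delta|}>-\infty .
\]
In this case, for any Baire one $E$, the family can be chosen so that $E(\pi)\in\cS[\pi]$ for all $\pi$.
\end{itemize}
\end{theorem}

The last assertion shows that, without (UM), Theorem \ref{thint} cannot hold for every choice of the multipliers.

\begin{corollary}\label{corex}
Let $\eps>0$. There is a differentiable family with $d=1$, satisfying (LI) and (UM), with a unique solution for each $\pi$, which has the following properties. The value function has no right derivative on a subset of $[0,1]$ of measure at least $1-\eps$, and $\cE[\cdot]$ is not Perron integrable on $[0,1]$.
\end{corollary}

\subsection{Proof of Theorem \ref{thint}}
Theorem \ref{thcomp} gives a one-sided estimate with no uniformity in $\pi$. As in the classical arguments of Denjoy and Stepanov, we make it two-sided by cutting $Q$ into countably many pieces.

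\begin{lemma}\label{lempieces}
Under (SN-loc), $Q$ is a countable union of sets $Q_j$ on each of which $W$ is Lipschitz. Moreover, if $\pi$ and $\pi+\eps_k\delta_k$ belong to $Q_j$, with $\eps_k\downarrow0$ and $\delta_k\to\delta$, then
\begin{equation}\label{rel}
\liminf_k\frac{W[\pi+\eps_k\delta_k]-W[\pi]}{\eps_k}\ge\min\cS[\pi]\cdot\delta .
\end{equation}
\end{lemma}

\begin{proof}
If all the given processes are solutions, let $O$ be the whole space $C^0([0,T],X)$. Otherwise let $O$ run through a countable base of its topology. Let $Q_O$ be the set of the $\pi\in Q$ such that $x[\pi]\in O$ and $(x[\pi],u[\pi])$ is optimal among the admissible processes with state in $O$. These sets cover $Q$.

Let $\pi\in Q_O$ and $c<\min\cS[\pi]\cdot\delta$. By normality, Theorem \ref{thcomp} applies. It gives $\tau>0$ such that
\begin{equation}\label{cmp}
W[\pi+\eps\delta']\ge W[\pi]+c\eps\quad\text{if }0<\eps<\tau,\ \|\delta'-\delta\|<\tau,\ \pi+\eps\delta'\in Q_O .
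\end{equation}
This proves \eqref{rel} on $Q_O$. Now take $\delta=0$, $c=-1$ and $\|\delta'\|=\tau/2$. We obtain an integer $n$ such that
\begin{equation}\label{calm}
W[\pi']\ge W[\pi]-n\|\pi'-\pi\|\quad\text{if }\pi'\in Q_O\text{ and }\|\pi'-\pi\|<1/n .
\end{equation}
Let $Q_{O,n}$ be the set of the $\pi\in Q_O$ which satisfy \eqref{calm} and $|W[\pi]|\le n$. For two of its points at distance less than $1/n$, \eqref{calm} applies in both directions. For two other points we use the bound on $|W|$. Thus $W$ is $2n^2$-Lipschitz on $Q_{O,n}$, and these sets are the required pieces.
\end{proof}

\noindent{\bf First step: the approximate derivative.}
Put $A_j:=\gamma^{-1}(Q_j)$ and $\theta(s):=s+\int_0^s\|\gamma'\|$. On $A_j$, $w$ is a Lipschitz function of $\theta$. Extending this function to $\R$, we get an absolutely continuous $w_j$ which equals $w$ on $A_j$.

Almost every $s\in A_j$ has the following properties:
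\begin{itemize}
\item it is a density point of the closed set $\{w=w_j\}$;
\item the derivatives $w_j'(s)$ and $\gamma'(s)$ exist;
\item it is a limit of points of $A_j$ from both sides (this fails on a countable set only).
\end{itemize}
At such a point, $w$ has the approximate derivative $e(s)=w_j'(s)$. We apply \eqref{rel} along $A_j$, from the right with $\delta=\gamma'(s)$ and from the left with $\delta=-\gamma'(s)$. This gives
\[
\min\cS[\gamma(s)]\cdot\gamma'(s)\le e(s)\le\max\cS[\gamma(s)]\cdot\gamma'(s).
\]
Since $\cS[\gamma(s)]$ is convex, (i) is proved.

\vskip1mm\noindent{\bf Second step: countable $N$.}
The sets $A_j$ and the singletons of $N$ form a countable cover of $[0,1]$, and $w$ is continuous. This proves (ii), and \eqref{formula} is a special case.

\vskip1mm\noindent{\bf Third step: arbitrary $N$.}
If $w$ is an indefinite integral of $e$, then it is absolutely continuous and $w'=0$ almost everywhere on $N$. Hence $w(N)$ is null.

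For the converse we use two known facts. If a function is differentiable at each point of a set whose image is null, its derivative vanishes almost everywhere on this set \cite{SV}. A continuous function which maps null sets to null sets, and whose derivative is integrable on the set where it exists and is finite, is absolutely continuous \cite[Chapter IX, Theorem 7.7]{Sa}.

Assume that $w(N)$ is null. Since $w(A)\subset w(N)\cup\bigcup_jw_j(A)$ for every $A$, the function $w$ maps null sets to null sets. By (i) and the first fact, $w'=e$ at almost every point of differentiability of $w$. The second fact completes the proof. \qed

\subsection{Proofs of Theorem \ref{thgen} and Corollary \ref{correg}}
\begin{proof}[Proof of Theorem \ref{thgen}]
Here $Q_O=P$ and $W=V$, so (i) follows from \eqref{cmp}.

(ii) Let $P_n$ be the set of the $\pi\in P$ which satisfy \eqref{calm}. These sets cover $P$, so $V$ is lower semicontinuous. We can therefore pass to the limit in $\pi$ in \eqref{calm}, and $P_n$ is closed in $P$. On each subset of $P_n$ of diameter less than $1/n$, $V$ is $n$-Lipschitz. By Baire's theorem, the interiors of the $P_n$ have a dense union.

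(iii) The argument is the one used for generic pseudo-regularity in \cite{GS}. By (ii) and separability, we may work in an open ball $\Delta$ such that $V$ is Lipschitz on the ball of double radius. Let $\delta$ run through a countable dense subset of the unit ball, $c$ through the rationals, and $n$ through the large integers. The sets
\[
A(\delta,c,n):=\{\pi\in\Delta: V[\pi-\eps\delta]\ge V[\pi]-c\eps\ \text{ for all }\eps\in\,]0,1/n[\,\}
\]
are closed in $\Delta$, so the union of their boundaries is meager. Take $\pi$ outside this union and $c>\cE[\pi]\cdot\delta$. By (i), $\pi$ belongs to some $A(\delta,c,n)$, hence to its interior. For small $\eps$, the point $\pi+\eps\delta$ also belongs to this set, and so $V[\pi+\eps\delta]\le V[\pi]+c\eps$. Together with (i), this shows that the derivative of $V$ in the direction $\delta$ is $\cE[\pi]\cdot\delta$. Since $V$ is Lipschitz and the directions are dense, $V$ is Hadamard differentiable at $\pi$.

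(iv) We cover $P$ by countably many measurable sets, on each of which $V$ coincides with a Lipschitz function $\tilde V$ defined on $\R^d$. Almost every point $\pi$ of such a set is a density point at which $\tilde V$ is differentiable. Then $D\tilde V[\pi]$ is the approximate differential of $V$. For every $\delta$, the set contains points $\pi+\eps_k\delta_k$ with $\eps_k\downarrow0$ and $\delta_k\to\delta$. By (i), $D\tilde V[\pi]\cdot\delta\ge\min\cS[\pi]\cdot\delta$ for all $\delta$, which means that $D\tilde V[\pi]\in\cS[\pi]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{correg}]
By Theorem \ref{thgen}(ii), $V$ is continuous, so \eqref{formula} holds on every segment of $P$. This gives the sufficiency in (i), and Theorem \ref{thgen}(i) gives the necessity.

By Theorem \ref{thgen}(i), a differential of $V$ at $\pi_0$ can only be $\cE[\pi_0]$. We obtain (ii) by applying (i) on small balls centered at $\pi_0$, after subtracting $\cE[\pi_0]\cdot\pi$ from $g^0$.

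If $\cE[\cdot]\in L^r_{\rm loc}$, the integral in \eqref{formula} is a Lebesgue integral on the segments of almost every line parallel to an axis. Hence $\cE[\cdot]$ is the weak gradient of $V$. Conversely, the weak partial derivatives of a continuous Sobolev function are almost everywhere classical ones. By Theorem \ref{thgen}(i), they are the coordinates of $\cE[\cdot]$.
\end{proof}

\subsection{Proof of Theorem \ref{threal}}
We need three lemmas. The first is a classical form of Whitney's function which is not constant on an arc of critical points \cite{W2}.

\begin{lemma}\label{lemW}
Let $1/2<\alpha<1$. There exist a locally $\alpha$-H\"older mapping $\sigma:\R\to\R^2$ and a function $\psi\in C^1(\R^2,\R)$ such that $\psi(\sigma(t))=t$ and $D\psi(\sigma(t))=0$ for all $t$.
\end{lemma}

\begin{proof}
Take the von Koch arc from $(0,0)$ to $(1,0)$ made of four pieces of ratio $4^{-\alpha}$, with its natural parametrization. Extend it by $\sigma(t+1)=\sigma(t)+(1,0)$. The mapping $\sigma$ is injective and proper, and $|\sigma(t)-\sigma(s)|$ is comparable to $|t-s|^\alpha$ for $|t-s|\le1$. Thus $|t-s|=o(|\sigma(t)-\sigma(s)|)$ uniformly. Whitney's $C^1$ extension theorem \cite{W1} therefore applies to the function $\sigma(t)\mapsto t$ on the closed set $\sigma(\R)$, with prescribed differential $0$.
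\end{proof}

The second lemma slows down a Baire one approximation. This idea comes from the extension theorem of Aversa, Laczkovich and Preiss \cite{ALP}.

\begin{lemma}\label{lemG}
Let $\nu:\R^r\to\R^r$ be bounded and Baire one. There is a Lipschitz function $\Gamma$ on $\R^r\times\R^r$ such that, for each $\bar v$,
\[
\Gamma(\bar v,v)=\nu(\bar v)\cdot(v-\bar v)+o(|v-\bar v|)\qquad(v\to\bar v).
\]
\end{lemma}

\begin{proof}
By truncation and approximation on increasing balls, $\nu$ is a pointwise limit of uniformly bounded Lipschitz mappings $\nu_k$. We begin the sequence with zeros and repeat its terms, so that $\nu_k$ is $k$-Lipschitz. Define $A(\rho,\cdot)$ to be $\nu_k$ for $\rho=2^{-k}$, affine in $\rho$ between these values, and $\nu_0$ for $\rho\ge1$. Set
\[
\Gamma(\bar v,v):=A(|v-\bar v|,\bar v)\cdot(v-\bar v),\qquad\Gamma(v,v):=0 .
\]
The expansion holds because $A(\rho,\bar v)\to\nu(\bar v)$ as $\rho\to0$. Where $2^{-k-1}\le|v-\bar v|\le2^{-k}$, the gradient of $\Gamma$ is at most $C\big(1+2^{-k}(2^k+k+1)\big)$. So it is bounded outside the diagonal. Since $\Gamma$ is continuous and vanishes on the diagonal, it is Lipschitz.
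\end{proof}

\begin{lemma}\label{lemS}
Let $S\subset\R^r$ be closed and non-empty, and let $\varphi$ be locally Lipschitz on $\R^r$ and zero on $S$. There is a locally Lipschitz $\tilde\varphi$ which is zero on $S$ and $C^\infty$ outside $S$, and which satisfies $\varphi<\tilde\varphi<\varphi+\dist(\cdot,S)^2$ outside $S$.
\end{lemma}

\begin{proof}
Put $\phi:=\varphi+\frac12\dist(\cdot,S)^2$. Let $(\chi_j)$ be a locally finite smooth partition of unity on $\R^r\setminus S$, with compact supports. Choose mollifications $\phi_j$ of $\phi$, of radius at most $1$, such that on the support of $\chi_j$
\[
|\phi_j-\phi|<\min\Big(\tfrac12\dist(\cdot,S)^2,\ \frac{2^{-j}}{1+\|\nabla\chi_j\|_\infty}\Big).
\]
Let $\tilde\varphi:=\sum\chi_j\phi_j$ outside $S$ and $\tilde\varphi:=0$ on $S$. The required inequalities hold, so $\tilde\varphi$ is continuous. Outside $S$, its gradient $\sum\chi_j\nabla\phi_j+\sum(\phi_j-\phi)\nabla\chi_j$ is bounded on bounded sets. Hence $\tilde\varphi$ is locally Lipschitz.
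\end{proof}

\noindent{\bf First step: functions with prescribed differentials.}
We write $v=(\pi,y)\in\R^{d+1}$ and $z\in\R^{2d+2}$. Applying Lemma \ref{lemW} to each coordinate, we get $\Sigma:\R^{d+1}\to\R^{2d+2}$ and a $C^1$ mapping $\Psi$ such that $\Psi(\Sigma(v))=v$ and $D\Psi(\Sigma(v))=0$. The set
\[
S:=\{(\Sigma(v),v):v=(\pi,V[\pi]),\ \pi\in\R^d\}
\]
is closed. Put $\beta_i:=(1+|E_i|^2)^{-1/2}$ and $\nu_i(\pi,y):=\beta_i(\pi)(-E_i(\pi),1)$. Each $\nu_i$ is a Baire one field of unit vectors. Let $\Gamma_i$ be given by Lemma \ref{lemG}, and set
\[
\omega_i(z,v):=\Gamma_i(\Psi(z),v).
\]
These functions are locally Lipschitz and vanish on $S$.

Fix $(\bar z,\bar v)\in S$, and let $o$ stand for $o(|z-\bar z|+|v-\bar v|)$. Since $\Psi(z)=\bar v+o$ and $\Gamma_i$ is Lipschitz,
\begin{equation}\label{omega}
\omega_i(z,v)=\nu_i(\bar v)\cdot(v-\bar v)+o .
\end{equation}

\vskip1mm\noindent{\bf Second step: exclusion of the epigraph.}
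We define the locally Lipschitz function
\[
\vartheta(z,v):=\max\Big(0,\ -\dist(v,\epi V)-\max_i\omega_i(z,v)\Big),
\]
which vanishes on $S$. We claim that $\vartheta=o$ at $(\bar z,\bar v)$. Let $v^*$ be a point of $\epi V$ nearest to $v$. Then $|v^*-\bar v|\le2|v-\bar v|$, and \eqref{lower} gives $\max_i\nu_i(\bar v)\cdot(v^*-\bar v)\ge o$. The $\nu_i(\bar v)$ are unit vectors, so
\[
\max_i\nu_i(\bar v)\cdot(v-\bar v)\ge-\dist(v,\epi V)+o .
\]
With \eqref{omega}, this proves the claim.

We apply Lemma \ref{lemS} to $\varphi_i:=\omega_i+\vartheta$. The functions $\tilde\varphi_i$ are locally Lipschitz and everywhere Fr\'echet differentiable. On $S$ they vanish, and their differential is $(0,\nu_i(v))$. By the definition of $\vartheta$, we have $\max_i\varphi_i\ge0$ when $v\in\epi V$. Therefore
\begin{equation}\label{excl}
\max_i\tilde\varphi_i(z,\pi,y)>0\quad\text{if }y\ge V[\pi]\text{ and }(z,\pi,y)\notin S .
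\end{equation}

\vskip1mm\noindent{\bf Third step: the problem of Bolza.}
The state is $\xi=(z,y)\in\R^{2d+3}$. We take $T=1$, $\xi_0=0$, $U=\R^{2d+3}$, $q=0$, and
\[
f=\zeta,\qquad f^0=-|\zeta|^2,\qquad g^0=|\xi|^2+y,\qquad g^i=-\tilde\varphi_i(z,\pi,y).
\]
By the Cauchy--Schwarz inequality, $J\le y(1)$, with equality exactly when $u$ is constant almost everywhere. By \eqref{excl}, the value of the problem is $V[\pi]$, and its only solution is
\[
u[\pi]\equiv\big(\Sigma(\pi,V[\pi]),V[\pi]\big),\qquad x[\pi](t)=t\,u[\pi].
\]
This solution is continuous in $\pi$, and locally $\alpha$-H\"older when $V$ is locally Lipschitz.

All the constraints are active. The adjoint function is the constant
\[
p_\ell=2\lambda_0u[\pi]+\Big(0,\ \lambda_0-\sum_{i=1}^m\lambda_i\beta_i(\pi)\Big),
\]
and, under (Si), condition (MP) reads $p_\ell=2\lambda_0u[\pi]$. So the multipliers are the nonnegative $\ell$ such that $\lambda_0=\sum\lambda_i\beta_i(\pi)$. In particular the solution is normal. Moreover $\cE(\ell)=\sum\lambda_i\beta_i(\pi)E_i(\pi)$, which gives the announced set $\cS[\pi]$.

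When $m=1$, the normalized multiplier is unique. Condition (LI) then reduces to $g^1_\xi\neq0$, and this holds because $\beta_1>0$. \qed

\subsection{Proofs of Theorem \ref{thchar} and Corollary \ref{corex}}
\begin{proof}[Proof of Theorem \ref{thchar}]
The sufficiency in (i) is Theorem \ref{threal} with $m=1$.

For the sufficiency in (ii), let $k(\pi)$ be the least integer $k\ge1$ such that $V[\pi+\delta]\ge V[\pi]-k|\delta|_\infty$ whenever $|\delta|_\infty<1/k$. Since $V$ is continuous, $k(\cdot)$ is lower semicontinuous, hence Baire one. We apply Theorem \ref{threal} to the $2d$ fields $\pm k(\pi)e_i$, where $(e_i)$ is the canonical basis. We may add to them any Baire one field $E$, since this only decreases the minimum in \eqref{lower}.

Now consider a differentiable family. Its value function is continuous, because the data and the solutions are. The inequality of (ii) follows from \eqref{calm}. Under (UM), the inequality of (i) follows from Theorem \ref{thgen}(i) and the compactness of the unit sphere. It remains to show that $\cE[\cdot]$ is Baire one under (UM).

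Let $\Theta(\pi)$ be the linear mapping $\ell\mapsto(p_\ell,\cE(\ell))$ attached to $(x[\pi],u[\pi])$, with values in $C^0([0,T],\R^n)\times\R^d$. Define $\Theta_k(\pi)$ in the same way, with each partial derivative of $F$ and $G$ replaced by the difference quotient of step $1/k$. By dominated convergence and Gronwall's lemma, $\Theta_k$ is continuous and $\Theta_k\to\Theta$ pointwise. Hence the preimage of each open set under $\pi\mapsto(\pi,\Theta(\pi))$ is an $F_\sigma$ set.

Suppose that $\pi_j\to\pi$ and $\Theta(\pi_j)\to\Theta(\pi)$. Conditions (Si), (S$\ell$) and (MP) pass to the limit. So every limit of unit multipliers at $\pi_j$ is a unit multiplier at $\pi$. By normality and (UM) there is only one, and it has $\lambda_0>0$. Thus the normalized multipliers converge, and $\cE[\pi_j]\to\cE[\pi]$.

So $\cE[\cdot]$ is the composition of $\pi\mapsto(\pi,\Theta(\pi))$ with a mapping which is continuous on its range. The preimages of open sets under $\cE[\cdot]$ are therefore $F_\sigma$ sets. By Lebesgue's characterization of the first Baire class, $\cE[\cdot]$ is Baire one.
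\end{proof}

\begin{proof}[Proof of Corollary \ref{corex}]
Let $C\subset[0,1]$ be a symmetric Cantor set of positive measure at least $1-\eps$. On each gap removed at stage $k$, let $V$ be a smooth nonnegative function with compact support in the gap and with maximum $1/k$. Put $V=0$ elsewhere. Let $E=V'$ on the gaps and $E=0$ elsewhere.

Then $V$ is continuous, and $E$ is the pointwise limit of the derivatives of the first $k$ stages. The inequality \eqref{lower} holds with $m=1$, on the gaps because $V$ is smooth there, and elsewhere because $V\ge0$. So Theorem \ref{threal} applies.

Every $\pi\in C$, with countably many exceptions, has a gap of stage $k$ inside $]\pi,\pi+2^{1-k}[$ for infinitely many $k$. At such a point, the right difference quotients of $V$ have lower limit $0$ and upper limit $+\infty$. If $E$ had a Perron primitive, Theorem \ref{thint} would show that it differs from $V$ by a constant. Then $V$ would be differentiable almost everywhere, which is false.
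\end{proof}

\subsection{Remarks on the assumptions}
In the examples below, $T=1$, $x'=u$, $x(0)=0$, and the control is unconstrained. Except in the first one, $f^0=0$.

\begin{remark}
At a prescribed parameter, H\"older continuity of the solution cannot replace its differentiability. Apply Theorem \ref{threal} to $V[\pi]=|\pi|$, with $E=-1$ on $]-\infty,0]$ and $E=1$ elsewhere. Then (LI) holds, and the unique solution is $\alpha$-H\"older with $\alpha$ as close to $1$ as we like. But the right derivative of $V$ at $0$ is $1$, whereas $\cE[0]=-1$.
\end{remark}

\begin{remark}
Continuity is needed in \eqref{formula}. Take $g^0(\xi,\pi)=2\pi\xi-\pi^2\xi^2$ on $\R^2$, without constraints. Then $V[\pi]=1$ for $\pi\ne0$ and $V[0]=0$. With the choice $x[0]=0$, we have $\cE[\cdot]\equiv0$.
\end{remark}

\begin{remark}
Normality cannot be weakened to the existence of a normalized multiplier. Let $V:\R\to\R$ be any continuous function. Take $g^0=\psi$ from Lemma \ref{lemW}, and one smooth equality constraint $h\ge0$ which vanishes exactly when $\xi=\sigma(V[\pi])$. The value function is $V$. Yet every $\ell=(1,\mu)$ is a multiplier, and $\cE(\ell)=0$.
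\end{remark}

\begin{remark}
For local solutions, every Denjoy--Khintchine primitive $w$ occurs in Theorem \ref{thint}(ii), even with $C^\infty$ data. Write $w=w_k$ on $A_k$, where the $w_k$ are absolutely continuous and the $A_k$ cover $[0,1]$. Choose $c_k>0$ with $\sum c_k\|w_k\|_{W^{1,1}}<\infty$, and consider the injective path $\gamma(s):=(s,c_1w_1(s),c_2w_2(s),\dots)$ in $\ell^2$. Let
\[
g^0(\xi,\pi):=\sum_{k\ge1}\chi(\xi-k)\,\pi_k/c_k ,
\]
where $\chi$ is smooth, equal to $1$ near $0$, and supported in $]-\frac12,\frac12[$. Without constraints, the control $u\equiv k$ gives a normal local solution with payoff $\pi_k/c_k$. At $\gamma(s)$ we choose the first $k$ such that $s\in A_k$. Then $W\circ\gamma=w$.
\end{remark}

\end{document}
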